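# Overpenalization and the slope heuristics: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have long indicated that Mallows' $C_p$ improves when its penalty is slightly enlarged. Arlot asked how to choose the enlargement from data, and conjectured that the slope heuristics does so automatically. We answer both questions for nested models in Gaussian regression, when the signal has a smooth variance profile. If the best model has dimension $N$, the optimal penalty constant differs from $2\sigma^2$ by an explicit multiple of $\sigma^2N^{-2/3}$. For a deterministic signal, one should overpenalize when a curvature index exceeds $5/6$, as it does for every polynomial or exponential decay, and underpenalize when it is below $5/6$. The slope heuristics can beat $C_p$ or lose to it, and it generically misses the optimal correction. Four points of its dimension path suffice to recover that correction. We also show that the penalty $\sigma^2(2D+3D^{1/3})$ asymptotically improves on $C_p$ for every polynomial decay.

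## 1 Introduction

Unbiased risk estimation is a standard principle for choosing a model. In least-squares regression it gives Mallows' $C_p$ (Mallows, 1973), which charges $2\sigma^2$ per dimension. The constant 2 is optimal at first order (Shibata, 1981; Li, 1987), and the slope heuristics of Birgé and Massart (2007) reaches it without knowing $\sigma^2$.

In experiments, a somewhat larger constant usually does better. Arlot (2019a, Section 8.4) leaves open the data-driven choice of this *overpenalization* factor. He conjectures that minimal-penalty algorithms overpenalize on their own, that they thereby beat the unbiased penalty, and that they track the best finite-sample constant. He also suggests that the need to overpenalize comes mostly from the richness of the collection. Saumard questioned the conjecture in the ensuing discussion (see Arlot, 2019b, Section R.5).

Oracle inequalities are too coarse to decide these questions. In our setting the risk is at least of order $N$, selecting the model from data changes it by an amount of order $N^{1/3}$, and the effect at stake is of order $N^{-1/3}$.

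**Goals.** This article has three goals:

1. to determine the sign and size of the best correction to $C_p$ (Section 2);
2. to decide whether the slope heuristics makes this correction (Section 3.2);
3. to make it from data (Sections 3.3–3.4).

**Contributions.** Proposition 1 expresses the exact risk through the number of jumps of the dimension path. Theorem 1, the main result, gives the optimal constant and the gain it brings. Theorem 2 disproves the general form of the conjecture and identifies cases where the slope heuristics does beat $C_p$. Theorem 3 shows that a simple algorithm attains the optimal gain with unknown variance. Theorem 4 gives a closed-form improvement of $C_p$.

## 2 The best constant in front of the dimension

### 2.1 Framework

We observe a signal in $\mathbb R^n$ with Gaussian white noise, and choose among nested linear models of dimensions $0,1,\dots,n$. In an orthonormal basis adapted to the models,
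$$Y_j=\theta_j+\sigma\varepsilon_j,\qquad \varepsilon\sim\mathcal N(0,I_n).$$
All procedures below are scale equivariant, so we take $\sigma=1$. The projection estimator $\hat\theta_k$ of dimension $k$ has loss
$$\mathcal L(k)=\|\hat\theta_k-\theta\|^2=\sum_{j\le k}\varepsilon_j^2+\sum_{j>k}\theta_j^2 .$$
For $C>0$, define
$$\hat D(C)\in\operatorname*{argmin}_{0\le k\le n}\big\{\|Y-\hat\theta_k\|^2+Ck\big\},\qquad R(C)=\mathbb E\,\mathcal L(\hat D(C)).$$
The *dimension path* $C\mapsto\hat D(C)$ is a non-increasing step function. Mallows' $C_p$ corresponds to $C=2$.

### 2.2 Risk and dimension jumps

**Proposition 1.** *For every $n$ and $\theta$, there is a smooth function $\nu$ such that the expected number of jumps of the path in an interval $I$ is $\int_I\nu$. Moreover,*
$$R(C)=\mathbb E\big[\|Y-\hat\theta_{\hat D(C)}\|^2+2\hat D(C)-n\big]+4C\nu(C),\tag{1}$$
$$R'(C)=(2-C)\frac{d}{dC}\mathbb E\hat D(C)+4\frac{d}{dC}\big[C\nu(C)\big].\tag{2}$$

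The quantity $C\nu(C)$ is the mean number of jumps per unit of $\log C$. By Eq. (2), a small overpenalization helps when, on a logarithmic axis, the jumps become sparser as $C$ passes 2.

### 2.3 The cube-root heuristics

We now make three assumptions.

- **(H1)** $\theta_j=g(j/N)^{1/2}\xi_j$, where the $\xi_j$ are i.i.d. with a fixed sub-Gaussian law, are independent of $\varepsilon$, and satisfy $\mathbb E\xi_j^2=1$.
- **(H2)** The fixed profile $g:(0,\infty)\to[0,\infty)$ is non-increasing and is $\mathcal C^2$ near 1, with $g(1)=1$ and $p:=-g'(1)>0$.
- **(H3)** $N\to\infty$, $n\ge2N$, and both $n$ and $g(1/N)$ are bounded by a power of $N$.

Taking $\xi_j\equiv1$ gives a deterministic signal; the signs of the $\theta_j$ play no role. Gaussian $\xi_j$ give a draw from a Gaussian process. Expectations include $\xi$, and $\lfloor N\rfloor$ minimizes $\mathbb E\mathcal L(k)$.

Let $W$ be a two-sided Brownian motion. Let $c_{\rm Ch}\approx0.26356$ be the second moment of $\operatorname{argmax}_t\{W(t)-t^2\}$ (Chernoff, 1964; Groeneboom and Wellner, 2001). Define
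$$\Lambda=\frac Np,\qquad \kappa=\frac{g''(1)}{g'(1)^2},\qquad v=6+\operatorname{var}(\xi_1^2),\qquad b=2^{1/3}v^{2/3}c_{\rm Ch},$$
$$\kappa_0=\frac8v-\frac12,\qquad \gamma_0=\frac{32b}{3v},\qquad \gamma=\gamma_0(\kappa-\kappa_0).\tag{3}$$

The path follows $D(C)=Ng^{-1}(C-1)$, for which $D'(2)=-\Lambda$ and $D''(2)=\kappa\Lambda$. Near $D(C)$, the criterion resembles a Brownian motion with parabolic drift and variance
$$v(C)=2+4(C-1)+(v-6)(C-1)^2 .$$
This suggests $\nu(C)\approx4c_{\rm Ch}\,(2|D'(C)|/v(C))^{1/3}$. Differentiating formally in Eq. (2) gives $R'(2)\approx-\gamma\Lambda^{1/3}$.

This argument is only heuristic. The Brownian approximation determines $R'(2)$ up to $o(\Lambda^{2/3})$, an error that can exceed the term we want.

### 2.4 What can be proved mathematically

**Theorem 1.** *Assume* (H1)–(H3). *For every fixed $A>0$,*
$$R(2)=\min_k\mathbb E\mathcal L(k)+\Big(\frac{32}v-3+o(1)\Big)b\,\Lambda^{1/3},\tag{4}$$
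$$R'(2)=-(\gamma+o(1))\,\Lambda^{1/3},\tag{5}$$
$$R''(C)=(1+o(1))\,\Lambda\quad\text{uniformly over }|C-2|\le A\Lambda^{-1/3}.\tag{6}$$
*For large $N$, the function $R$ has a unique minimizer $C^\star$ on $(0,\infty)$, and*
$$C^\star=2+\frac{\gamma+o(1)}{\Lambda^{2/3}},\qquad R(2)-R(C^\star)=\frac{\gamma^2/2+o(1)}{\Lambda^{1/3}}.\tag{7}$$

**What Theorem 1 says about overpenalization.** For deterministic signals, $\kappa_0=5/6$ and $\gamma_0\approx1.95$. For Gaussian signals, $\kappa_0=1/2$. In all cases $\kappa_0\le5/6$.

A log-convex profile has $\kappa\ge1$, so it calls for overpenalization. This covers exponential decay, where $\kappa=1$, and $g(x)=x^{-p}$, where $\kappa=1+1/p$. With the same models, the deterministic signal with profile $(2-x)_+$ calls for underpenalization. Hence the collection alone does not determine even the sign of the correction.

**Comparison with published experiments.** The "easy" setting of Arlot (2019a) has $n=100$, $p=2$ and $N\approx15.6$. Dropping the $o(1)$ terms, Theorem 1 predicts a factor $C^\star/2\approx1.16$ and a gain of about $1.3\%$. Arlot reports $1.12$ and $1.5\%$ for a closely related criterion, the expected ratio of the loss to the oracle loss.

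### 2.5 Bibliographical remarks

**Algorithms.** Enlarged penalties have been derived from deviation bounds by Cavalier and Golubev (2006) for inverse problems, and by Saumard and Navarro (2021) for histograms. Their guarantees are upper bounds, which do not compare the exact risks of two penalties.

**Theory.** When the true dimension is fixed, the selected dimension is governed by a homogeneous random walk (Shibata, 1976; Woodroofe, 1982; Zhang, 1992). For growing dimensions, Kneip (1994) proves oracle inequalities for ordered smoothers.

Stein's formula was extended to discontinuous estimators by Tibshirani (2015) and Mikkelsen and Hansen (2018). For least squares after the Lasso, the latter write the correction as a derivative along the path. Tibshirani and Rosset (2019) apply this extension to $C_p$ with nested models. Lemma 1(b) below is a version of that formula. Counting steps through Stein's identity appears in Meyer and Woodroofe (2000).

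We also use the cube-root limit of Kim and Pollard (1990), a moment identity found in Groeneboom (2011) and Janson (2013), and the cyclic shift of Vervaat (1979). To our knowledge, Eq. (5), its consequences, and the translation argument that proves it are new.

### 2.6 Proof of Proposition 1

For an increasing deterministic penalty, let $\hat D$ maximize
$$X_k=\sum_{j\le k}Y_j^2-\operatorname{pen}(k).$$
Given a pair $i<k$, write $\ell=k-i$ and $\Delta F=F_k-F_i$. An unindexed sum runs over $i<j\le k$. For a weight $w$ depending on the pair and on the data, define
$$\langle w\rangle_{ik}=\ell\,\mathbb E\big[\delta_0(\Delta X)\,\mathbf 1\{X_i=\max X\}\,w\big],\qquad\langle w\rangle=\sum_{i<k}\langle w\rangle_{ik}.$$
Here $\mathbb E[\delta_0(\Delta X)Z]$ is the density of $\Delta X$ at 0 times $\mathbb E[Z\mid\Delta X=0]$, both computed in polar coordinates for $(Y_{i+1},\dots,Y_k)$. Thus $\langle\cdot\rangle$ integrates over ties for the maximum.

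**Lemma 1.** *Let $F_0,\dots,F_n$ be polynomials in $(\theta,\varepsilon)$.*

(a) *If the penalty is $\operatorname{pen}_0+rh$, then $r\mapsto\mathbb EF_{\hat D}$ is absolutely continuous, with derivative $-\langle\Delta F\,\Delta h/\ell\rangle$.*

(b) *For a polynomial vector field $H=H(Y)$,*
$$\mathbb E\big[F_{\hat D}(H\cdot\varepsilon-\operatorname{div}H)\big]=\mathbb E(H\cdot\nabla_\varepsilon F)_{\hat D}+\Big\langle\frac{2\Delta F}\ell\sum H_jY_j\Big\rangle.$$

(c) *If $\theta$ moves with velocity $\dot\theta$, the derivative of $\mathbb EF_{\hat D}$ is*
$$\mathbb E(\dot\theta\cdot\nabla_\theta F)_{\hat D}+\Big\langle\frac{2\Delta F}\ell\sum\dot\theta_jY_j\Big\rangle.$$

*Proof.* (a) Almost surely, no value of $r$ produces a triple tie. So $F_{\hat D}$ changes by $-\operatorname{sign}(\Delta h)\Delta F$ whenever a pair ties for the maximum. If $\Delta h\ne0$, the pair ties at one value of $r$, and the Jacobian from $\Delta X$ to this value is $|\Delta h|$. Sum over pairs.

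(b) Apply the divergence theorem on each semi-algebraic set $\{\hat D=k\}$. Distinct surfaces $\{\Delta X=0\}$ meet in codimension at least two. On each of them, $H\cdot\nabla\Delta X=2\sum H_jY_j$.

(c) Write $\varepsilon=Y-\theta$, differentiate the integral with respect to the law of $Y$, and apply (b) with $H=\dot\theta$. ∎

Now take $\operatorname{pen}(k)=Ck$. The substitution $Y=\sqrt C\,Y'$ makes the selection regions independent of $C$. It shows that the expectations and brackets below are smooth in $C$. The argument for (a) gives $\nu(C)=\langle1\rangle$.

Let $U_k=\sum_{j\le k}(\varepsilon_jY_j-1)$. Apply (b) with $H$ equal to the $j$-th basis vector and $F_k=Y_j\mathbf 1\{j\le k\}$, and sum over $j$. Since $\sum Y_j^2=C\ell$ on a tie,
$$\mathbb EU_{\hat D}=2C\langle1\rangle.\tag{8}$$
Eq. (1) follows from the identity
$$\mathcal L(k)=\|Y-\hat\theta_k\|^2+2k-\|\varepsilon\|^2+2U_k-2\varepsilon\cdot\theta .$$
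On a tie we also have $\Delta\mathcal L=2\Delta U+(2-C)\ell$. With (a) and Eq. (8), this gives Eq. (2). ∎

### 2.7 Proof of Theorem 1

Lemma 1 applies conditionally on $\xi$ and gives $R'(2)=-2\langle\Delta U\rangle$. Most of this bracket cancels. We identify what remains by using the fact that translating the profile by one index leaves $\mathbb EU_{\hat D}$ essentially unchanged. The proof has five steps, and two lemmas are deferred to Appendix A.

**Notation.** Put
$$L=\Lambda^{2/3},\quad j_0=\lfloor N\rfloor,\quad t_j=\frac{j-j_0}L,\quad G(j)=g\Big(\frac jN\Big),\quad s_j=\sqrt{G(j)},\quad d_j=1-G(j).$$
The *window* is $\mathcal W=\{j:|t_j|\le\log N\}$. Uniformly over $|t_j|\le2\log N$,
$$G'(j)=-\frac{1+o(1)}\Lambda,\qquad G''(j)=\frac{\kappa+o(1)}{\Lambda^2},\qquad d_j=\frac{t_j+o(1+|t_j|)}{\sqrt L}.\tag{9}$$
From now on, walks are normalized to vanish at $j_0$; this does not change $\mathbb EU_{\hat D}$. Let $m$ be the deterministic walk with increments $d_j$, and let $\bar{\mathcal L}=\mathcal L-\mathcal L(j_0)$.

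*Negligible* means $O(N^{-r})$ for every $r$. By (H3), the moments of the variables below are bounded by powers of $N$, so negligible events contribute negligibly. The constant $c>0$ and the constants in $\lesssim$ do not depend on $N$.

For use in Section 3.4, we allow $\operatorname{pen}(k)=2k+f(k)$ with $f$ *admissible*. This means that $f$ is non-decreasing and that $|f(k)-f(k')|\lesssim|k-k'|/L$ whenever $|k'-N|\le N/2$. Theorem 1 only needs $f=0$.

We use three deformations, each indexed by $\rho$:

- **(D1)** add $\rho k/\sqrt L$ to the penalty, with $f=0$ and $\rho$ bounded;
- **(D2)** replace $G(j)$ by $G(j)+\rho d_j$ on $\mathcal W$, with $|\rho|\le1/2$;
- **(D3)** replace $G(j)$ by $G(j+\rho L)$ on $\mathcal W$, with $f=0$ and $|\rho|\le1$.

The walk $m$ is not deformed.

**Step 1: localization and Brownian limits.** Let $\hat D_K$ maximize $X$ over $|t_k|\le K$. Under each deformation,
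$$\mathbb P(\hat D\ne\hat D_K)+\mathbb P(\hat D_{K+1}\ne\hat D_K)\lesssim e^{-cK^3},\qquad1\le K\le\log N.\tag{10}$$
To prove this, we may assume that $K$ is large. Let $j_1=j_0+\lceil KL/2\rceil$. A maximizer with $t_k>K$ satisfies $X_k\ge X_{j_1}$. Beyond $j_1$, the increments are uniformly sub-exponential with mean at most $-cK/\sqrt L$, up to the slope $O(1/L)$ of $f$. The maximal inequality for the exponential supermartingale bounds the probability by $\exp(-c(K^2/L)KL)$.

On the left, use the same argument after replacing $G$ by $\min(G,2)$. This is allowed because $Y_j^2$ is stochastically increasing in $G(j)$. The same reasoning shows that, for each $C$ in a fixed neighbourhood of 2,
$$|\hat D(C)-Ng^{-1}(C-1)|\le L\log N\tag{11}$$
outside a uniformly negligible event.

By Donsker's theorem for triangular arrays, $X_{j_0+Lt}/\sqrt L$ converges on compact sets. The limit is $\sqrt vW(t)-t^2/2-\rho t$ under (D1), and $\sqrt vW(t)-(1-\rho)t^2/2$ under (D2). Each limit has a unique maximizer.

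Let $T$ be this maximizer at $\rho=0$. Brownian scaling gives $\mathbb ET^2/2=b$. It also shows that $\mathbb E\max_t\{\lambda W(t)-t^2/2\}$ is proportional to $\lambda^{4/3}$. Differentiating in $\lambda$ yields $\mathbb E[\sqrt vW(T)]=4b$.

Under (D2), these two expectations are multiplied by $(1-\rho)^{-4/3}$ and $(1-\rho)^{-1/3}$ respectively. Under (D1), a time translation shows that they equal $b+\rho^2/2$ and $4b$.

Consider another centered walk whose increments are quadratic in $(\xi_j,\varepsilon_j)$, with converging coefficients. Let $\chi$ be the limiting covariance of its increments with $Y_j^2$. After rescaling, this walk converges jointly with $X$ to $(\chi/\sqrt v)W$ plus an independent Brownian motion. Expectations at $\hat D$ converge too, by Eq. (10) and Doob's inequality.

We have $\chi=4$ for $U$, and $\chi=8-v$ for $\bar{\mathcal L}-m$. Therefore
$$\text{under (D1),}\qquad\frac{\mathbb E\bar{\mathcal L}(\hat D)}{\sqrt L}\to\Big(\frac{32}v-3\Big)b+\frac{\rho^2}2,\tag{12}$$
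$$\text{under (D2),}\qquad\frac{\mathbb Em_{\hat D}}{\sqrt L}\to\frac b{(1-\rho)^{4/3}},\qquad\frac{\mathbb EU_{\hat D}}{\sqrt L}\to\frac{16b}{v(1-\rho)^{1/3}}.\tag{13}$$
Eq. (12) at $\rho=0$ is Eq. (4).

**Step 2: smoothness in $\rho$ (proof of Eq. (6)).** Let $F$ be $m$, $U$ or $\bar{\mathcal L}$. We claim that $\rho\mapsto\mathbb EF_{\hat D}/\sqrt L$ has derivatives bounded uniformly in $N$, up to order three under (D1) and order two under (D2) and (D3).

With $K_N=\lfloor\log N\rfloor$, write
$$F_{\hat D}=F_{\hat D_1}+\sum_{K=1}^{K_N-1}\big(F_{\hat D_{K+1}}-F_{\hat D_K}\big)+\big(F_{\hat D}-F_{\hat D_{K_N}}\big).$$
Put $Y'=(1+\rho/(2\sqrt L))^{-1/2}Y$ under (D1), and $Y'=Y$ otherwise. The maximizers are functions of $Y'$ that do not depend on $\rho$.

The $K$-th term involves $O(KL)$ coordinates. Given $\xi$, these are independent and Gaussian. The $r$-th derivatives of their means and variances are $O((1+|\xi_j|)(K/\sqrt L)^r)$. Differentiating their joint density therefore produces factors whose moments are bounded by powers of $K$.

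As a function of $(Y',\xi,\rho)$, $F_k$ and its $\rho$-derivatives have maxima over $|t_k|\le K+1$ whose $L^4$ norms are at most $\sqrt L$ times a polynomial in $K$. Finally, the $K$-th term vanishes outside an event of probability $O(e^{-cK^3})$. Hölder's inequality gives a summable bound, and the derivatives of the last term are negligible. This proves the claim.

By the Arzelà–Ascoli theorem, we may differentiate Eq. (12) twice and Eq. (13) once, locally uniformly in $\rho$. Since $L^{3/2}=\Lambda$, Eq. (6) follows.

**Step 3: what happens on a tie.** For a pair $i<k$, define
$$x=1+|t_i|+|t_k|,\qquad\mu=\Delta m,\qquad Q=\sum Q_j,\quad\text{where }Q_j=\xi_jY_j-s_j .$$
The $Q_j$ are independent and centered. For deterministic coefficients $|a_j|\le1$, put $Q^a=\sum a_jQ_j$.

**Lemma 2.** *Let $f$ be admissible. Pairs that are not contained in $\mathcal W$ contribute negligibly to $\langle w\rangle$, provided $|w|$ is bounded on ties by a fixed polynomial in $N$ and $\|\xi\|$. For pairs in $\mathcal W$,*
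$$\Big\langle1+\frac{(Q^a)^2}\ell\Big\rangle_{ik}\lesssim\frac{e^{-cx^3}}{L\sqrt\ell}.\tag{14}$$

**Lemma 3.** *Let $f=0$, $\beta=1-4/v$ and $\omega=3-16/v$. For fixed $A$, uniformly over pairs with $x\le A$ and $\ell\ge L/A$,*
$$\Big\langle\frac{Q-\beta\mu}{\sqrt\ell}\Big\rangle_{ik}=o(1)\langle1\rangle_{ik},\qquad\Big\langle\frac{(Q-\beta\mu)^2}\ell\Big\rangle_{ik}=(\omega+o(1))\langle1\rangle_{ik}.$$

The right-hand side of Eq. (14), multiplied by any power of $x$, sums to $O(\sqrt L)$. Pairs with $x>A$ or $\ell<L/A$ contribute $O(\sqrt{L/A})$ to this sum. Also, $|\mu|\lesssim\ell x/\sqrt L\le\sqrt\ell\,x^{3/2}$.

Write $w\simeq w'$ when $w-w'=o(1)\big(Q^a+O(\sqrt\ell\,x^{3/2})\big)$ for some coefficients $a$, with a deterministic $o(1)$ that is uniform over pairs in $\mathcal W$. In the brackets $\langle w_1w_2/\ell\rangle$ below, replacing a factor by an equivalent one costs $o(\sqrt L)$. This follows from Eq. (14) and the Cauchy–Schwarz inequality.

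On a tie, $\sum Y_j^2=2\ell+\Delta f$. Hence
$$\Delta U=\mu-\sum s_jQ_j+\Delta f\simeq\mu-Q.\tag{15}$$
Under (D2), at $\rho=0$,
$$2\sum\dot\theta_jY_j=\sum d_j\Big(1+\frac{Q_j}{s_j}\Big)\simeq\mu .$$
The first term of Lemma 1(c) vanishes for $F=m$. For $F=U$, it is the expectation at $\hat D$ of the walk with increments $d_j\xi_j\varepsilon_j/(2s_j)$ on $\mathcal W$, which is $o(\sqrt L)$. Differentiating Eq. (13) therefore gives
$$\Big\langle\frac{\mu^2}\ell\Big\rangle=\Big(\frac{4b}3+o(1)\Big)\sqrt L,\qquad\Big\langle\frac{\mu\,\Delta U}\ell\Big\rangle=\Big(\frac{16b}{3v}+o(1)\Big)\sqrt L.\tag{16}$$
When $f=0$, Eq. (8) and (13) also give
$$\langle1\rangle=\Big(\frac{4b}v+o(1)\Big)\sqrt L.\tag{17}$$

**Step 4: translation (proof of Eq. (5)).** Let $\Phi(\rho)=\mathbb EU_{\hat D}$ under (D3). At $\rho=1/L$, the data in the window have the law of the original data shifted by one index. By Eq. (10), and because $U$ has centered increments, $\Phi(1/L)-\Phi(0)$ is negligible. Step 2 gives $\Phi''=O(\sqrt L)$, so Taylor's formula yields
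$$\Phi'(0)=O(L^{-1/2}).\tag{18}$$

We now compute $\Phi'(0)$ with Lemma 1(c). Put $r_j=G'(j)/G'(j_0)$. On $\mathcal W$, we have $\dot\theta_j=LG'(j_0)\,r_j\xi_j/(2s_j)$. Let $P$ be the walk with increments $r_j\xi_j\varepsilon_j/(2s_j)$ on $\mathcal W$, and let
$$V=\sum\Big[r_j\Big(1+\frac{Q_j}{s_j}\Big)-1\Big].$$
Then, up to a negligible term,
$$\Phi'(0)=LG'(j_0)\Big[\mathbb EP_{\hat D}+\langle\Delta U\rangle+\Big\langle\frac{V\Delta U}\ell\Big\rangle\Big].$$
Since $LG'(j_0)\sim-L^{-1/2}$, Eq. (18) shows that the expression in square brackets is $O(1)$. That is,
$$\frac{R'(2)}2=-\langle\Delta U\rangle=\mathbb EP_{\hat D}+\Big\langle\frac{V\Delta U}\ell\Big\rangle+O(1).\tag{19}$$
Both terms on the right are $O(\sqrt L)$, so first-order limits now suffice.

The walk $P$ has $\chi=1$, so $\mathbb EP_{\hat D}\sim(4b/v)\sqrt L$ by Step 1. Eq. (9) gives $V\simeq Q-\kappa\mu$. By Eq. (15) and Lemmas 2–3,
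$$\Big\langle\frac{V\Delta U}\ell\Big\rangle=(1-\beta)(\beta-\kappa)\Big\langle\frac{\mu^2}\ell\Big\rangle-\omega\langle1\rangle+o(\sqrt L).$$
Insert Eq. (16)–(17) into Eq. (19), and use $1-\beta=4/v$. We obtain
$$\frac{R'(2)}{\sqrt L}\to\frac{8b}v\Big[1+\frac43(\beta-\kappa)-\omega\Big]=\frac{32b}{3v}\Big(\frac8v-\frac12-\kappa\Big)=-\gamma .$$

**Step 5: constants far from 2 (proof of Eq. (7)).** Replacing $G$ by $\min(G,2)$ can only lower $\bar{\mathcal L}$. The resulting walk has mean
$$\tilde m_k\ge c\min\Big\{\frac{(k-j_0)^2}\Lambda,\,|k-j_0|\Big\}-1,$$
and its increments have bounded fourth moments. Doob's inequality on the ranges $2^r\le|t_k|<2^{r+1}$ and $|t_k|<1$ gives $\bar{\mathcal L}(k)\ge\tilde m_k/2-Z$ for all $k$, with $\mathbb EZ\lesssim\sqrt L$.

For large $A$ and $N$, Step 1 shows that, with probability at least $1/2$,
$$\hat D(2+A/\sqrt L)\le j_0-AL/2\quad\text{and}\quad\hat D(2-A/\sqrt L)\ge j_0+AL/2 .$$
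Since the path is monotone, for $A$ large enough,
$$\mathbb E\inf_{|C-2|\ge A/\sqrt L}\mathcal L(\hat D(C))\ \ge\ \mathbb E\mathcal L(j_0)+\big(cA^2-O(1)\big)\sqrt L\ \ge\ R(2)+\sqrt L.\tag{20}$$
So $R$ is minimized on $|C-2|\le A/\sqrt L$. There, Eq. (5)–(6) give strict convexity and Eq. (7). ∎

## 3 Data-driven overpenalization

### 3.1 Random constants

**Proposition 2.** *Assume* (H1)–(H3). *Suppose that $\hat C=2+\delta$ outside a negligible event, where $\delta$ is a function of $(Y_j)_{j\notin\mathcal W}$ and $|\delta|\le A\Lambda^{-1/3}$. Then, up to a negligible term,*
$$\mathbb E\mathcal L(\hat D(\hat C))-R(2)=-(\gamma+o(1))\Lambda^{1/3}\,\mathbb E\delta+\Big(\frac12+o(1)\Big)\Lambda\,\mathbb E\delta^2.\tag{21}$$

*Proof.* By Eq. (10) and monotonicity, outside a negligible event $\hat D(C)\in\mathcal W$ for all $|C-2|\le A\Lambda^{-1/3}$. The loss $\bar{\mathcal L}$ of the maximizer restricted to $\mathcal W$ depends only on coordinates in $\mathcal W$, which are independent of $\delta$. So the risk equals $\mathbb ER(2+\delta)$ up to a negligible term. Apply Eq. (5)–(6). ∎

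### 3.2 Does the slope heuristics overpenalize?

The slope heuristics selects $\hat D(2\hat\sigma^2)$. Given $\tau\in(0,1)$, we consider two standard definitions of $\hat\sigma^2$ (Arlot, 2019a, Sections 2.4–2.5):

- $\hat C_{\rm slope}$ is the least-squares slope of $k\mapsto-\|Y-\hat\theta_k\|^2$ over $\tau n\le k\le n$;
- $\hat C_{\rm thr}=\inf\{C:\hat D(C)\le\tau n\}$.

Define
$$p_1=\frac{3+\sqrt{33}}6\approx1.457,\qquad p_2=1+\frac1{\sqrt3}\approx1.577 .$$

**Theorem 2.** *Assume* (H1) *with $g(x)=x^{-p}$ and $p>1$, and let $N^p/n$ tend to a positive finite limit. Put $\mathcal E=\mathbb E\mathcal L(\hat D(2\hat\sigma^2))-R(2)$. The following statements hold for large $n$.*

1. *For $\hat C_{\rm slope}$, we have $\mathcal E<0$ if $p_1<p<p_2$, and $\mathcal E>0$ if $p<p_1$ or $p>p_2$.*
2. *For $\hat C_{\rm thr}$, we have $\mathcal E>0$ if $p<p_1$, and $\mathcal E<0$ if $p_1<p<3/2$. If $p>3/2$, then $\mathcal E<0$ for $\tau<1/2$ and $\mathcal E>0$ for $\tau>1/2$.*
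3. *For both estimators and every $p>p_1$, we have $\mathcal E=o\big(R(2)-R(C^\star)\big)$.*

The scaling of $N$ is that of a fixed regression function observed at $n$ points. A threshold below $n/2$ thus makes the slope heuristics better than $C_p$ with *known* variance for all $p>3/2$, as Arlot conjectured. The conjecture fails for other thresholds and for the slope formulation. Except possibly at $p=p_1$, neither version obtains a positive fraction of the optimal gain.

*Proof.* Here $\gamma>0$ and $\Lambda\asymp n^{1/p}$. Also, $G(j)\asymp n^{1-p}$ for $j\asymp n$.

*The slope.* With $k_0=\lceil\tau n\rceil$, $\hat C_{\rm slope}$ is an average of $(Y_j^2)_{j>k_0}$ with weights proportional to $(j-k_0)(n+1-j)$. Its bias is of order $n^{1-p}$ and its variance is of order $1/n$. Its fluctuations are sub-exponential at scale $n^{-1/2}$.

If $n^{1-p}\sqrt L\to\infty$, Eq. (20) gives $\mathcal E>0$; this only happens for $p<p_1$. Otherwise Proposition 2 applies, and
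$$\mathcal E=-c_1n^{1/(3p)+1-p}+c_2n^{1/p+2-2p}+c_3n^{1/p-1},$$
where the $c_i$ stay bounded away from 0 and $\infty$. The first exponent exceeds the second exactly when $p>p_1$. It exceeds the third exactly when $p<p_2$. This proves part 1.

*The threshold.* We have
$$\hat C_{\rm thr}=\min_{i\le\tau n}\ \max_{k>\tau n}\ \frac1{k-i}\sum_{i<j\le k}Y_j^2,\tag{22}$$
which is non-decreasing in each $Y_j^2$. Fix a small $\eta>0$. Choosing $i=\lfloor(\tau-\eta)n\rfloor$ gives the upper bound $1+G((\tau-\eta)n)+O(n^{-1/2})$. Choosing $k=\lfloor(\tau+\eta)n\rfloor$ and lowering $G$ gives the stochastic lower bound $1+G((\tau+\eta)n)-O(n^{-1/2})$. Both remainders are sub-exponential at the stated scale.

Outside a negligible event, $\hat C_{\rm thr}<3/2$ and $\hat D(3/2)$ lies to the right of $\mathcal W$, by the argument of Step 1. On that event, $i$ can be restricted in Eq. (22) to the right of $\mathcal W$. So Eq. (20) or Proposition 2 applies, as for the slope.

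If $p<3/2$, the two bounds show that $(\hat C_{\rm thr}-1)/G(\tau n)\to1$ in $L^2$. The comparison of the first two exponents above then gives the sign of $\mathcal E$.

Let $p>3/2$. The two bounds give $\mathbb E\delta^2=O(1/n)$. Let $\zeta_\tau$ be the slope at $\tau$ of the least concave majorant of $W$ on $[0,1]$. Almost surely the majorant does not touch $W$ at $\tau$, so this slope is an almost surely continuous functional of the path.

By time reversal, $\zeta_{1-\tau}$ has the law of $-\zeta_\tau$. For $\tau<1/2$ we have $\zeta_\tau\ge\zeta_{1-\tau}$, strictly with positive probability. Hence $\mathbb E\zeta_\tau$ has the sign of $1/2-\tau$.

If $\tau<1/2$, compare $\hat C_{\rm thr}$ with its value for $G=0$. Donsker's theorem and the tail bounds give
$$\liminf\sqrt n\,\mathbb E[\hat C_{\rm thr}-1]\ge\sqrt2\,\mathbb E\zeta_\tau>0 .$$
If $\tau>1/2$, restrict Eq. (22) to $i\ge\eta n$, where $G=o(n^{-1/2})$. For small $\eta$,
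$$\limsup\sqrt n\,\mathbb E[\hat C_{\rm thr}-1]\le\sqrt{\frac2{1-\eta}}\ \mathbb E\zeta_{(\tau-\eta)/(1-\eta)}<0 .$$
Since $\Lambda/n=o(\Lambda^{1/3}n^{-1/2})$, the first term of Eq. (21) dominates. This proves part 2.

Finally, when $p>p_1$, both estimators satisfy $\mathbb E\delta^2=O(n^{2-2p}+n^{-1})=o(\Lambda^{-4/3})$. Part 3 follows from Eq. (7) and (21). ∎

### 3.3 Data-driven penalty algorithm

The location of the large jump does not give $C^\star$. However, $\Lambda$ and $\kappa$ can be read from the slope and curvature of the same path near twice the minimal penalty.

**Algorithm 1.** `Input`: $Y$.

1. Let $\hat\sigma^2=\hat C_{\rm slope}$ with $\tau=1/2$, and let $h=1/\log n$. Compute $D_r=\hat D((2+rh)\hat\sigma^2)$ for $r\in\{-2,-1,1,2\}$.
2. Compute
$$\hat\Lambda=\frac{D_{-1}-D_1}{2h},\qquad\hat\kappa=\frac{D_{-2}-D_{-1}-D_1+D_2}{3h^2\hat\Lambda}.$$
Let $\hat v$ be the average of $(Y_j^2/\hat\sigma^2-2)^2$ over $D_2<j\le D_1$. Obtain $\hat\gamma$ from Eq. (3), with $(\hat v,\hat\kappa)$ in place of $(v,\kappa)$.
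3. Put $\hat C=(2+\hat\gamma\hat\Lambda^{-2/3})\hat\sigma^2$. If this is undefined or not positive, put $\hat C=2\hat\sigma^2$.

`Output`: $\hat D(\hat C)$.

**Theorem 3.** *Assume* (H1)–(H3), *$N=o(n^{3/4})$ and $g(n/(2N))=o(N^{-2/3})$. Then Algorithm 1 satisfies*
$$\mathbb E\mathcal L(\hat D(\hat C))=\min_{C>0}R(C)+o(\Lambda^{-1/3}).$$
*In particular, if $\kappa\ne\kappa_0$, its risk is eventually smaller than that of $C_p$ with known variance.*

The algorithm uses none of $\sigma$, $N$, $g$ or the law of $\xi$. In the setting of Theorem 2, the assumptions hold for all $p>p_1$.

*Proof.* The assumptions give $\mathbb E(\hat\sigma^2-1)^2=o(L^{-2})$. They also give $|\hat\sigma^2-1|\le L^{-1/2}$ outside a negligible event. The remaining estimates are likewise understood outside a negligible event.

By Eq. (11) and monotonicity, $D_r=Ng^{-1}(1+rh)+O(L\log N)$. Taylor's formula yields $\hat\Lambda=(1+o(1))\Lambda$ and $\hat\kappa=\kappa+o(1)$, with deterministic error bounds.

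The interval $(D_2,D_1]$ has length of order $N/\log N$, and on it $\mathbb E(Y_j^2-2)^2=v+O(h)$. By Rosenthal's inequality, all centered partial sums of $(Y_j^2-2)^2$ within $[N/2,2N]$ are $O(N^{2/3})$. Hence $\hat v=v+o(1)$.

Each $D_r$ lies outside $\mathcal W$. It therefore equals the maximizer restricted to its own side of $\mathcal W$, which does not involve coordinates in $\mathcal W$. So Proposition 2 applies, with $\mathbb E(\delta-\gamma/L)^2=o(L^{-2})$. Eq. (21) gives the risk $R(2)-(\gamma^2/2+o(1))\Lambda^{-1/3}$, and Eq. (7) concludes the proof. ∎

### 3.4 A closed-form correction of $C_p$

**Theorem 4.** *Assume* (H1)–(H3). *Fix $\lambda>0$ and put $u=\lambda/(3p^{2/3})$. The penalty $2k+\lambda k^{1/3}$ has risk*
$$R(2)+\Big[\frac{u^2}2-\gamma_0u\Big(\kappa-\kappa_0-\frac2{3p}\Big)+o(1)\Big]\Lambda^{-1/3}.\tag{23}$$
*For deterministic or Gaussian signals with $g(x)=x^{-p}$, the penalty $2k+3k^{1/3}$ is eventually strictly better than $C_p$, for every $p>0$.*

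For deterministic signals with this profile, the best $\lambda$ in Eq. (23) is $\gamma_0(p+2)/(2p^{1/3})$. It stays between $2.9$ and $3.7$ for $1\le p\le4$, which explains the choice $\lambda=3$.

*Proof.* Put $\delta=u/L=\lambda N^{-2/3}/3$. By Theorem 1,
$$R(2+\delta)-R(2)=\Big(\frac{u^2}2-\gamma u+o(1)\Big)\Lambda^{-1/3}.$$
Let $h(k)=\lambda k^{1/3}-\delta k$, and interpolate with $f_r(k)=\delta k+rh(k)$ for $0\le r\le1$. These functions are admissible, uniformly in $r$.

On a tie in $\mathcal W$, Taylor's formula gives $\Delta h/\delta\simeq-2\mu/(3p)$. Also, $\Delta\mathcal L=2\Delta U-\Delta f_r\simeq2\Delta U$. Eq. (16) holds along any admissible sequence, hence uniformly in $r$. By Lemma 1(a), the derivative of the risk in $r$ is therefore
$$\frac{4\delta}{3p}\Big\langle\frac{\mu\,\Delta U}\ell\Big\rangle+o(\delta\sqrt L)=\Big(\frac{2\gamma_0u}{3p}+o(1)\Big)\Lambda^{-1/3}.$$
Integrating over $r$ proves Eq. (23).

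For $g(x)=x^{-p}$ and $\lambda=3$, the arithmetic–geometric mean inequality gives
$$\kappa-\kappa_0-\frac2{3p}\ge\frac{p+2}{6p}\ge\frac1{2p^{2/3}}=\frac u2 .$$
Since $\gamma_0>1$ for $v\in\{6,8\}$, the bracket in Eq. (23) has a negative limit. ∎

## 4 Conclusion and open problems

For nested models, overpenalization corrects for the way the cost of selection varies along the dimension path. The correction has scale $N^{-2/3}$, which is set by the best model. The error of the slope heuristics has a scale set by the largest models. This mismatch explains Theorem 2.

Our results are asymptotic and concern Gaussian noise, nested models and smooth profiles. The benchmark is the best deterministic constant, and we claim no optimality among all selection rules. Theorem 2 leaves open the sign of $\mathcal E$ in its boundary cases, including $\tau=1/2$ with $p>3/2$, and it does not treat the maximal-jump rule. Extending Theorem 1 to inverse problems and to likelihood criteria is also open.

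## Appendix A: Some proofs

### A.1 Proof of Lemma 2

**Pairs outside the window.** Let $F_k$ be the signed distance from $k$ to $\mathcal W$. Then $\Delta F\ge0$ for all pairs, and $\Delta F\ge1$ for those not contained in $\mathcal W$.

Apply Lemma 1(b), conditionally on $\xi$, with $H(Y)=Y$. On a tie, $\ell^{-1}\sum Y_j^2\ge2$. Multiply by the polynomial bound on $|w|$ and integrate over $\xi$. The left-hand side is supported on $\{\hat D\notin\mathcal W\}$, so it is negligible by Eq. (10).

**A survival bound.** Consider a walk $S$ with i.i.d. increments that are uniformly sub-exponential, have variance bounded away from zero, and have a small mean $\eta$. Let $T_+$ be the first time it is positive. Then
$$\mathbb P(T_+>r)\lesssim\big(r^{-1/2}+\eta_-\big)e^{-cr\eta_+^2}.\tag{24}$$
To prove this, we use Sparre Andersen's identity (Feller, 1971, Section XII.7):
$$\sum_{j\ge0}z^j\,\mathbb P(T_+>j)=\exp\Big(\sum_{j\ge1}\frac{z^j}j\,\mathbb P(S_j\le0)\Big),\qquad0<z<1 .$$
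Suppose first that $\eta\le0$ and $r\eta^2\le1$. The Berry–Esseen theorem gives $\mathbb P(S_j\le0)\le1/2+O(j^{-1/2}+|\eta|\sqrt j)$. At $z=e^{-1/r}$, the right-hand side is thus $O(\sqrt r)$, and the left-hand side is at least $cr\,\mathbb P(T_+>r)$. Larger $r$ follow by monotonicity.

If $\eta>0$, tilt the increments exponentially to mean zero. On $\{S_r\le0\}$, the density of the original law with respect to the tilted one is at most $e^{-cr\eta^2}$. This proves Eq. (24).

On any stretch near the window, the increments of $X$ stochastically dominate i.i.d. variables of this kind. Their mean $\eta$ can be taken as the smallest value of $G(j)-1$ on the stretch, minus $O(1/L)$. The same holds for $X$ read backwards, with $1-G(j)$ in place of $G(j)-1$.

**The two outer parts.** If $w$ depends only on the block $(i,k]$, independence gives
$$\langle w\rangle_{ik}=\ell\,\pi_i^-\pi_k^+\,J(w),\qquad J(w)=\mathbb E\big[\delta_0(\Delta X)\,\mathbf 1\{X_j\le X_i\text{ for }i<j<k\}\,w\big].\tag{25}$$
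Here $\pi_i^-=\mathbb P(X_j\le X_i\text{ for all }j<i)$ and $\pi_k^+=\mathbb P(X_j\le X_k\text{ for all }j>k)$.

Apply Eq. (24) to the $\lceil L\max(1,|t_k|/2)\rceil$ steps after $k$, and symmetrically before $i$. By Eq. (9),
$$\pi_i^-\pi_k^+\lesssim\frac{x^2}L\exp\big(-c(t_i)_+^3-c(t_k)_-^3\big).\tag{26}$$

**The inner part.** If $\ell<12$, the block is bounded on a tie, and $J(1+(Q^a)^2)=O(1)$.

Otherwise, cut the block into four nearly equal quarters. Keep only the constraints on the first quarter and on the last one, read backwards. By Eq. (24) and $\ell\le xL$, each holds with probability $O(x^{3/2}\ell^{-1/2})$. The two values of $\eta$ sum to at least $c\ell/\Lambda-O(1/L)$. So one of the two bounds carries an extra factor $O(e^{-c(\ell/L)^3})$.

The characteristic function of each $Y_j^2$ has modulus at most $(1+4t^2)^{-1/4}$. Hence the sum over a middle quarter has density $O(\ell^{-1/2})$. Integrating over that quarter gives
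$$J(1)\lesssim x^3\ell^{-3/2}e^{-c(\ell/L)^3}.$$

We also have $J((Q^a)^4)\lesssim x^3\ell^{1/2}$. To see this, split $Q^a$ over the four quarters. The part on a middle quarter has fourth moment $O(\ell^2)$, and the other middle quarter supplies the density bound.

For the first quarter, of length $r$, let $M$ be the martingale of partial sums of $a_jQ_j$. Let $T_+$ be the first time $X$ exceeds $X_i$. The Burkholder–Rosenthal inequality and Eq. (24) give
$$\mathbb E\big[M_r^4\,\mathbf 1\{T_+>r\}\big]\le\mathbb EM_{r\wedge T_+}^4\lesssim\mathbb E(r\wedge T_+)^2\lesssim x^{3/2}\ell^{3/2}.$$
The last quarter is symmetric. The Cauchy–Schwarz inequality now yields
$$J\Big(1+\frac{(Q^a)^2}\ell\Big)\lesssim x^3\ell^{-3/2}e^{-c(\ell/L)^3}.$$
Combine this with Eq. (25)–(26). Since $x\le1+2(t_i)_++2(t_k)_-+\ell/L$, Eq. (14) follows. ∎

### A.2 Proof of Lemma 3

It suffices to consider sequences of pairs along which $t_i$ and $t_k$ converge. By Eq. (25), the ratio $\langle\cdot\rangle_{ik}/\langle1\rangle_{ik}$ is the expectation for the block conditioned on two events: the partial sums of $Y_j^2-2$ end at zero, and they stay non-positive.

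**The reference law.** First take $Y_j=\xi_j+\varepsilon_j$ throughout the block. Consider the three centered walks with increments
$$Y_j^2-2,\qquad\xi_jY_j-1,\qquad\xi_j(Y_j-\xi_j).$$
Their variances are $v$, $v-5$ and $1$. The first has covariance $v-4$ with the second and $2$ with the third. The second and third have covariance $1$.

Rescale time by $\ell$ and space by $\sqrt\ell$. The walks converge to
$$B,\qquad\beta B+B_1,\qquad(2/v)B+B_2,$$
where $(B_1,B_2)$ is a Brownian motion independent of $B$, with
$$\operatorname{var}B_1(1)=v-5-\frac{(v-4)^2}v=\omega,\qquad\operatorname{cov}(B_1(1),B_2(1))=1-2\beta .$$

Now condition the first walk to end at zero. On $[0,1-\eta]$, the conditioned law has a density with respect to the unconditioned one. By the local central limit theorem, this density is bounded and converges to its Gaussian analogue. The theorem applies because of the bound on the characteristic function in Section A.1. By exchangeability, the last stretch has the same law as the first, which gives tightness on $[0,1]$.

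So the same convergence holds, with $B$ replaced by a bridge. Treating the two halves separately also shows that every fixed exponential moment of the rescaled maxima is bounded for large $\ell$.

Almost surely, exactly one cyclic shift of the block has non-positive partial sums: the shift that starts at the maximum of the first walk. By exchangeability, conditioning on non-positivity amounts to applying this shift. The shift is continuous at paths with a unique maximum, and its location depends only on $B$. Hence, in the limit, $(B_1,B_2)$ is still a Brownian motion independent of the shifted first coordinate.

**The true law.** Put $e_j=s_j-1$. The true conditioned law is the reference conditioned law reweighted by
$$\exp\Big(\sum e_j\xi_j(Y_j-\xi_j)-\frac12\sum e_j^2\xi_j^2\Big).$$
By Eq. (9), the monotone functions $t\mapsto\sqrt\ell\,e_{i+\lceil\ell t\rceil}$ converge uniformly to an affine function $e$.

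Summation by parts bounds the weight by the exponential of a constant times the maximum modulus of the rescaled third walk. So the weight, multiplied by any power of $Q/\sqrt\ell$, is uniformly integrable. Summation by parts and the law of large numbers also show that it converges, jointly with the walks, to
$$\exp\Big(\frac2v\int_0^1e\,dB\Big)\exp\Big(\int_0^1e\,dB_2-\frac12\int_0^1e^2\Big).$$
The first factor is independent of $(B_1,B_2)$. After reweighting, $B_1(1)$ is therefore Gaussian with mean $(1-2\beta)\int_0^1e$ and variance $\omega$.

Finally, $B(1)=0$ and $\mu=-\sum(2e_j+e_j^2)$. Hence
$$\frac{Q-\beta\mu}{\sqrt\ell}=\frac1{\sqrt\ell}\sum(\xi_jY_j-1)-(1-2\beta)\int_0^1e+o(1)$$
converges to $\mathcal N(0,\omega)$, together with its first two moments. ∎
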